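# A Short Proof of the Risk Bound for Doubly Robust Outcome Weighted Learning with Censored Data

Claude

*Autonomous unpublished manuscript*

## Summary

Doubly robust outcome weighted learning estimates a treatment rule from censored data by fitting a support vector machine with estimated weights. Zhao et al. (2015) bounded the expected survival lost by using the fitted rule in place of the optimal one. We give a short, self-contained proof of their bound. A quadratic penalty is kept inside the Laplace transform of the empirical process, where the supremum over the whole kernel space can be computed by completing a square. The proof uses no covering numbers, no localization and no concentration theorem for empirical processes. It allows negative weights, removes both entropy terms from the bound, and squares the term due to estimating the working models.

**Keywords:** Censored data; Contraction principle; Individualized treatment rule; Risk bound; Support vector machine.

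## 1. Introduction

The treatment that best prolongs survival may differ from one patient to another. Outcome weighted learning treats the choice as a weighted classification problem (Zhao et al., 2012), and Zhao et al. (2015) adapted it to censored outcomes by building the weights from working models for survival and censoring. Their main theorem bounds the value lost by the estimated rule. Its proof follows Steinwart & Scovel (2007). It combines a Talagrand-type inequality, a variance bound, covering numbers for Gaussian kernels, bracketing numbers for the weights, a local complexity bound and a fixed-point calculation.

Shorter arguments exist when the weights are known and nonnegative. Sridharan et al. (2008) obtained the rate $(n\lambda)^{-1}$ for objectives with penalty parameter $\lambda$ by peeling. The simplest high-probability argument we know is in the proof of Proposition 4.6 of Bach (2024). It uses convexity of the empirical criterion to localize the estimator, and then applies symmetrization, contraction and McDiarmid's inequality. Wang (2026, Theorem 3.2) adapted it to outcome weighted learning. Nguyen-Cung & Nguyen (2026) reached the same rate through a new moment inequality for stable algorithms. These results do not directly cover doubly robust weights, which are estimated from the training sample and can be negative, making the empirical criterion nonconvex.

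We dispense with both the localization step and the concentration step. What remains is one exponential inequality, proved from first principles, which handles the kernel space and, in a second application, the estimated weights. The idea of symmetrizing and contracting a Laplace transform is taken from Lecué & Rigollet (2014) and Kanade et al. (2022), and that of replacing localization by a negative quadratic term from Liang et al. (2015). Here the quadratic term is the squared Hilbert norm, so the resulting supremum is explicit. Absorbing nuisance error by strong convexity is also a known device; see Foster & Syrgkanis (2023).

Zhao et al. (2015) state their theorem for general working models and prove it for Cox models. We prove it for Cox models, and for arbitrary models whose assumed convergence rate holds at the sample points. Remark 2 shows that some such qualification is necessary. The proofs are in the Appendix and use no result from their paper.

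## 2. Methodology

### 2·1. Value function and optimal treatment rule

Let $X$ denote covariates and $A\in\{-1,1\}$ a randomized treatment, with $\pi(a;X)=\mathrm{pr}(A=a\mid X)\ge\pi_0>0$. Let $T\le\tau$ be the survival time truncated at the end of the study. A measurable function $f$ recommends treatment $\mathrm{sign}\{f(X)\}$, where $\mathrm{sign}(0)=1$, and has value

$$V(f)=E\left(\frac{T\,I[A=\mathrm{sign}\{f(X)\}]}{\pi(A;X)}\right).\tag{1}$$

The value is maximized by $f^*(x)=E(T\mid A=1,X=x)-E(T\mid A=-1,X=x)$.

### 2·2. Outcome weighted learning with censored data

Given $(A,X)$, the censoring time $C$ is continuous and independent of $T$. We observe independent copies $O_1,\dots,O_n$ of $O=(Y,\Delta,A,X)$, where $Y=T\wedge C$ and $\Delta=I(T\le C)$. Write $P_n$ for the sample average and $P$ for expectation over a new observation.

Let $G(t)$ and $Q(t)\in[0,\tau]$ be working versions of

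$$G^*(t)=\mathrm{pr}(C>t\mid A,X),\qquad Q^*(t)=E(T\mid T>t,A,X),$$

with dependence on $(A,X)$ suppressed. With $N_C(t)=(1-\Delta)I(Y\le t)$, the pseudo-outcome is

$$R(G,Q)=\frac{\Delta Y}{G(Y)}\pm\int_{(0,\tau]}Q\,d\nu,\qquad d\nu(t)=\frac{dN_C(t)}{G(t)}+I(Y\ge t)\frac{dG(t)}{G(t)^2}.\tag{2}$$

The main theorem holds with either sign; see Remark 3. Write $R^*$, $\hat R$ and $R^m$ for (2) evaluated at the true functions, at estimators $(\hat G,\hat Q)$, and at their limits $(G^m,Q^m)$. The pseudo-values $V^*$ and $V^m$ are obtained from (1) by replacing $T$ with $R^*$ and $R^m$. As the definition of $V^*$ presupposes, $G^*(\tau)>0$ and $R^*$ is integrable.

**Lemma 1.** *For every $f$, $V^*(f)=V(f)$.*

Let $\mathcal H_k$ be the reproducing kernel Hilbert space of $k(x,x')=\exp(-\sigma_n^2\|x-x'\|^2)$, and let $\phi(t)=\max(1-t,0)$. The estimator $\hat f$ is any minimizer over $\mathcal H_k$ of

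$$P_n\left[\frac{\hat R\,\phi\{Af(X)\}}{\pi(A;X)}\right]+\lambda_n\|f\|_k^2.\tag{3}$$

This is the criterion analysed in the Appendix of Zhao et al. (2015), with the loss averaged and the weights left unshifted.

### 2·3. Working models

By *Cox working models* we mean the setting of that Appendix. The survival functions of the censoring and failure times are modelled as

$$G(t)=\exp\{-\Lambda_C(t)e^{\beta_C^{\mathrm T}Z_C}\},\qquad S(t)=\exp\{-\Lambda_T(t)e^{\beta_T^{\mathrm T}Z_T}\},$$

so that $Q(t)=t+S(t)^{-1}\int_t^\tau S(u)\,du$. The estimated coefficients and cumulative baseline hazards converge in probability to finite limits, the latter uniformly on $[0,\tau]$. The regressors $Z_C$ and $Z_T$ are bounded functions of $(A,X)$, as is tacitly required there for the weights to be uniformly bounded. Neither model need be correct.

## 3. Theoretical Results

Define the surrogate risk $L(f)=E[R^m\phi\{Af(X)\}/\pi(A;X)]$. As in Zhao et al. (2015), let $f^m$ minimize $L$ over measurable functions with integrable loss, and put

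$$a(\lambda)=\inf_{f\in\mathcal H_k}\{L(f)+\lambda\|f\|_k^2\}-L(f^m).$$

The next lemma contains the usual comparison inequality for the hinge loss (Bartlett et al., 2006; Zhao et al., 2012). It also shows that $L$ is convex even when (3) is not.

**Lemma 2.** *The risk $L$ is convex on $\mathcal H_k$, and $\sup_gV^m(g)-V^m(f)\le L(f)-L(f^m)$ for every $f\in\mathcal H_k$.*

We use the two assumptions of Zhao et al. (2015).

*Assumption 1.* For each value of $(A,X)$, the estimators $(\hat G,\hat Q)$ converge in probability to $(G^m,Q^m)$, uniformly in $t$. For some $\gamma>0$, $E|\hat R-R^m|=O_p(n^{-\gamma})$.

*Assumption 2.* For some $\eta>0$, $G^m(\tau)>\eta$ almost surely.

Assumption 2 gives $|R^m|\le\tau/\eta+\tau/\eta^2$, and hence

$$|R^m|/\pi(A;X)\le M=2\tau/(\eta^2\pi_0).$$

Since $\hat R$ depends on the sample, the expectation in Assumption 1 can refer to a sampled subject or to a new one. Put $e_n=P_n|\hat R-R^m|$. We consider two cases:

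(i) the working models are arbitrary, and the rate refers to sampled subjects, so that $e_n=O_p(n^{-\gamma})$;

(ii) Cox working models are used, and the rate refers to a new subject, so that $P|\hat R-R^m|=O_p(n^{-\gamma})$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, in case (i) or (ii), and that $\lambda_n\to0$ and $\lambda_nn^{\min(2\gamma,1)}\to\infty$. There is a constant $K$, independent of $n$, $b$ and $\sigma_n$, such that for each $b>0$, with probability greater than $1-2e^{-b}$,*

$$V(f^*)-V(\hat f)\le2\sup_f|V^*(f)-V^m(f)|+a(\lambda_n)+\frac{Kb}{n\lambda_n}+O_p\!\left(\frac{n^{-2\gamma}}{\lambda_n}\right).\tag{4}$$

*The last term is a random variable that does not depend on $b$.*

Theorem 1 of Zhao et al. (2015) asserts (4) with its last term replaced by

$$M_p\left(\frac{c_n}{n\lambda_n}\right)^{2/(p+2)}+\frac{M_p}{\lambda_n^{1/2}}\left(\frac{c_n}{n}\right)^{2/(p+2)}+\frac{2Kb}{n\lambda_n^{1/2}}+O_p\!\left(\frac{n^{-\gamma}}{\lambda_n^{1/2}}\right).\tag{5}$$

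Here $0<p\le2$, $M_p$ is a positive constant, and $c_n\epsilon^{-p}$ bounds the logarithm of the $\epsilon$-covering number of the unit ball of $\mathcal H_k$ in every empirical $L_2$ norm. The first three terms of (5) are nonnegative, and $n^{-2\gamma}/\lambda_n$ is the square of $n^{-\gamma}/\lambda_n^{1/2}$, which tends to zero. Thus (4) implies their bound for all $p$, $\gamma$ and $\sigma_n$.

The core of the proof is a finite-sample inequality, valid however the weights are estimated.

**Proposition 1.** *Under Assumption 2, for each $b>0$, with probability greater than $1-e^{-b}$,*

$$\sup_gV^m(g)-V^m(\hat f)\le a(\lambda_n)+\frac{32M^2(b+1)}{n\lambda_n}+\frac{2e_n^2}{\pi_0^2\lambda_n}.$$

The following remarks concern the scope of the theorem and are not used in its proof.

*Remark 1.* The original bound also holds if the Cox models in case (ii) are replaced by any models for which $\hat R$ lies, with probability tending to one, in a fixed uniformly bounded Donsker class. Lipschitz transformations of such classes are Donsker (van der Vaart & Wellner, 1996, Theorem 2.10.6), so $e_n=O_p(n^{-\gamma}+n^{-1/2})$. Proposition 1 then contributes an extra term $O_p\{(n\lambda_n)^{-1}\}$. Now $n\lambda_n\to\infty$, and covering $\pm k(x,\cdot)$ under the point mass at $x$ shows that $c_n\ge\log2$. The extra term is therefore below the first term of (5) with probability tending to one, and any excess can be included in the last term of (5).

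*Remark 2.* A rate for new subjects does not suffice if the working models are unrestricted. Let $X$ be uniform on $[0,1]$, $\pi=1/2$, $\tau=5$ and $C>\tau$. Given $(A,X)$, let $T$ be uniform on $(4,5)$ if $A=1$ and on $(3,4)$ if $A=-1$.

Let $(G',Q')$ be correct for $A=1$. For $A=-1$, let $G'$ fall continuously from $1$ to $1/5$ on $[0,1]$ and stay constant on $[1,5]$, and let $Q'$ come from a law with support $[1,5]$ and mean $2$. Then $R'=R(G',Q')$ equals $T\le5$ in the first arm and $5T\mp8\ge7$ in the second. Take $(\hat G,\hat Q)$ to be $(G',Q')$ when $x\in\{X_1,\dots,X_n\}$ and $(G^*,Q^*)$ otherwise. Assumptions 1 and 2 hold, with correct limits and $P|\hat R-R^m|=0$.

Choose $\sigma_n=1$, $\lambda_n=n^{-1/2}$ and $\gamma=1/2$. The surrogate risks for $R^*$ and $R'$ are minimized by the constants $1$ and $-1$. Both approximation errors therefore vanish, since $\mathcal H_k$ is dense in $C[0,1]$ (Steinwart, 2001). In particular, the original bound tends to zero. However, $\hat f$ is computed from the weights $R'$, and Proposition 1 with $R'$ in place of $R^m$ shows that $P\{\hat f(X)<0\}\to1$ in probability. Hence $V(f^*)-V(\hat f)\to1$ in probability.

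*Remark 3.* The proof of Lemma 1 shows that the first term of (4) vanishes if $G^m=G^*$. With the plus sign in (2), as in Rubin & van der Laan (2007), it also vanishes if $Q^m=Q^*$ and $G^m$ is continuous. Indeed, $\int d\nu=1-\Delta/G^m(Y)$, so $R^m=T+\int\{Q^*(t)-T\}\,d\nu(t)$. Given $(A,X,C)$, the measure $d\nu(t)$ is $I(T>t)$ times a fixed measure, so this integral has mean zero. Equation (5) in the author manuscript of Zhao et al. (2015) has the minus sign, which does not affect the theorem but should be reversed for double robustness.

## 4. Discussion

The proof uses only one property of the kernel, that $k(x,x)\le1$. This is why neither the bandwidth nor a covering number appears in Proposition 1. Convexity is needed only for the population risk, so negative weights require no separate treatment.

The working models affect the stochastic error only through $e_n^2/\lambda_n$. An error of order $n^{-1/2}$ in passing from new to sampled subjects therefore costs only $(n\lambda_n)^{-1}$. This allows the weights and the decision functions to be studied separately, whereas the original proof had to localize a class indexed by both.

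## Appendix

### Proof of Lemma 1

Condition on $(T,A,X)$. Then $\Delta Y/G^*(Y)$ has mean $T$, while $dN_C(t)$ has mean $-I(t<T)\,dG^*(t)$ and $I(Y\ge t)$ has mean $I(t\le T)G^*(t)$. As $G^*$ is continuous, the two parts of $\int Q\,d\nu$ cancel in expectation. Thus $E(R^*\mid T,A,X)=T$. ∎

### Proof of Lemma 2

Put $\mu_a(X)=E(R^m\mid A=a,X)$ and $s=\mathrm{sign}\{f(X)\}$. Then

$$V^m(f)=E(\mu_s),\qquad L(f)=E\{\mu_1\phi(f)+\mu_{-1}\phi(-f)\}.$$

If $\mu_a<0$ with positive probability, taking $f=-taI(\mu_a<0)$ and letting $t\to\infty$ sends $L(f)$ to $-\infty$, contradicting the existence of $f^m$. So $\mu_{\pm1}\ge0$ almost surely, and $L$ is convex.

Let $\mu_{\min}$ and $\mu_{\max}$ be the smaller and larger of $\mu_{\pm1}$. Since $\phi(|f|)+|f|\ge1$,

$$L(f)=E\{\mu_s\phi(|f|)+\mu_{-s}(1+|f|)\}\ge E(\mu_{-s}+\mu_{\min}).$$

Also $L(f^m)\le L\{\mathrm{sign}(\mu_1-\mu_{-1})\}=2E(\mu_{\min})$. Therefore

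$$L(f)-L(f^m)\ge E(\mu_{-s}-\mu_{\min})=E(\mu_{\max}-\mu_s)=\sup_gV^m(g)-V^m(f).\qquad∎$$

### An exponential inequality

Let $\mathcal H$ be a normed space of functions of $O$ with $|h(O)|\le\|h\|$. For independent uniform signs $\varepsilon_i$, independent of the data, define

$$W=\sup_{\|h\|\le1}\sum_{i=1}^n\varepsilon_ih(O_i),\qquad\kappa(\mathcal H)=E\exp\{W^2/(4n)\}.$$

Each of the two spaces used below has a countable subset that approximates every element pointwise, with convergence of the norms. All suprema are therefore measurable.

**Lemma 3.** *Let $\psi(o,t)$ be $M$-Lipschitz in $t$ with $\psi(o,0)=0$, and put $\psi_h(o)=\psi\{o,h(o)\}$. For any $b,c>0$, with probability greater than $1-e^{-b}$,*

$$(P-P_n)\psi_h\le c\|h\|^2+\frac{4M^2\{b+\log\kappa(\mathcal H)\}}{nc}\quad\text{for all }h\in\mathcal H.$$

*Proof.* Put $\theta=c/(4M^2)$. By Markov's inequality it suffices to establish

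$$\begin{aligned}
E\exp\Big[\theta\sup_h\{n(P-P_n)\psi_h-nc\|h\|^2\}\Big]
&\le E\exp\Big[\theta\sup_h\Big\{2\sum_i\varepsilon_i\psi_h(O_i)-nc\|h\|^2\Big\}\Big]\\
&\le E\exp\Big[\theta\sup_h\Big\{2M\sum_i\varepsilon_ih(O_i)-nc\|h\|^2\Big\}\Big]\\
&=\kappa(\mathcal H).
\end{aligned}$$

The equality holds because the last supremum is $\sup_{r\ge0}(2MWr-ncr^2)=M^2W^2/(nc)$.

The first inequality is symmetrization. By Jensen's inequality, replace $nP\psi_h$ by $\sum_i\psi_h(O_i')$ for an independent copy of the sample. Multiplying each difference $\psi_h(O_i')-\psi_h(O_i)$ by $\varepsilon_i$ leaves the distribution unchanged. Split the supremum between the two samples, giving each half of the penalty, and apply the Cauchy–Schwarz inequality.

The second is the contraction argument of Ledoux & Talagrand (1991, Theorem 4.12), which we give in full. Replace $\psi_h(O_i)$ by $Mh(O_i)$ for one $i$ at a time, conditioning on everything except $\varepsilon_i$. The exponents before and after the replacement have the forms $\sup_h\{u(h)+\varepsilon_iv(h)\}$ and $\sup_h\{u(h)+\varepsilon_iw(h)\}$, where

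$$|v(h)|\le|w(h)|,\qquad|v(h)-v(h')|\le|w(h)-w(h')|.$$

Let $x_1\ge x_2$ and $y_1\ge y_2$ be their respective values for the two signs; the penalty makes these finite. Then

$$x_1=\sup_h\{u(h)+|v(h)|\}\le y_1,\qquad x_1+x_2=\sup_{h,h'}\{u(h)+u(h')+|v(h)-v(h')|\}\le y_1+y_2.$$

By convexity,

$$\sum_{j=1}^2(e^{y_j}-e^{x_j})\ge\sum_{j=1}^2e^{x_j}(y_j-x_j)\ge e^{x_2}\sum_{j=1}^2(y_j-x_j)\ge0,$$

so the replacement does not decrease the expectation. ∎

### Proof of Proposition 1

For $\mathcal H_k$ we have $|h(x)|\le\|h\|_k$ and $W^2=\sum_{i,j}\varepsilon_i\varepsilon_jk(X_i,X_j)$, with $|k|\le1$. Each mixed moment of the signs lies between zero and the corresponding moment of independent standard normal variables $\xi_i$. Expanding the power gives $E(W^{2r})\le E(\sum_i\xi_i)^{2r}=n^rE(\xi_1^{2r})$ for every integer $r\ge0$. Hence

$$\kappa(\mathcal H_k)\le E\exp(\xi_1^2/4)=2^{1/2}.$$

Write $\lambda=\lambda_n$ and $J(f)=L(f)+\lambda\|f\|_k^2$. The risk $L$ is continuous, and convex by Lemma 2. So $J$ is strongly convex and has a nonrandom minimizer $f_\lambda$. With $h=\hat f-f_\lambda$, strong convexity gives

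$$D=J(\hat f)-J(f_\lambda)\ge\lambda\|h\|_k^2.$$

Apply Lemma 3 with $c=\lambda/4$ and

$$\psi(O,t)=R^m\big[\phi\{Af_\lambda(X)+At\}-\phi\{Af_\lambda(X)\}\big]/\pi(A;X).$$

Criterion (3) at $\hat f$ minus its value at $f_\lambda$ is nonpositive. Replacing $\hat R$ by $R^m$ changes this difference by at most $e_n\|h\|_k/\pi_0$. Hence, with probability greater than $1-e^{-b}$,

$$D\le(P-P_n)\psi_h+\frac{e_n\|h\|_k}{\pi_0}
\le\left\{\frac\lambda4\|h\|_k^2+\frac{16M^2(b+1)}{n\lambda}\right\}+\left\{\frac\lambda4\|h\|_k^2+\frac{e_n^2}{\pi_0^2\lambda}\right\}.$$

The two terms in $\|h\|_k^2$ sum to at most $D/2$, so

$$D\le\frac{32M^2(b+1)}{n\lambda}+\frac{2e_n^2}{\pi_0^2\lambda}.$$

Finally, Lemma 2 gives $\sup_gV^m(g)-V^m(\hat f)\le J(\hat f)-L(f^m)=a(\lambda)+D$. ∎

### Proof of Theorem 1

We may assume $b\ge\log2$, since otherwise the claim is empty. By Lemma 1,

$$V(f^*)-V(\hat f)\le2\sup_f|V^*(f)-V^m(f)|+V^m(f^*)-V^m(\hat f).$$

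In case (i), Proposition 1 now gives (4).

In case (ii), it suffices to find a constant $K'$ and variables $r_n=O_p(n^{-\gamma})$, neither depending on $b$, such that

$$\mathrm{pr}\{e_n\le r_n+K'(b/n)^{1/2}\}>1-e^{-b}.\tag{A1}$$

Indeed, on this event $e_n^2\le2r_n^2+2K'^2b/n$, and (4) follows from Proposition 1 and a union bound. We prove (A1) by applying Lemma 3 to a space containing the Cox pseudo-outcomes.

Collect $\Delta$, $Z_C$ and $Z_T$ in a vector $z$, rescaled to lie in $[-1/2,1/2]^q$. For a right-continuous function $g$ on $[0,\tau]$, let $\|g\|_v$ be $\sup|g|$ plus the total variation of $g$. Let $\mathcal A$ consist of the power series

$$F(y,z)=\sum_{\alpha\in\{0,1,\dots\}^q}g_\alpha(y)z^\alpha,\qquad\|F\|=\sum_\alpha\|g_\alpha\|_v<\infty,$$

regarded as functions of $O$ by setting $y=Y$. This is a Banach space. Termwise multiplication gives $\|FH\|\le\|F\|\|H\|$, and hence $\|e^{\pm F}\|\le e^{\|F\|}$. Termwise integration shows that $\int F(t,z)H(dt,z)$, over either $(0,y]$ or $(y,\tau]$, has norm at most $2\|F\|\|H\|$.

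A cumulative hazard $\Lambda(y)e^{\beta^{\mathrm T}z}$ has norm at most $2\Lambda(\tau)e^{\|\beta\|_1}$. The pseudo-outcome (2) is built from $y$, $\Delta$ and two such hazards by a fixed number of sums, products, exponentials and integrals of the above kind. Reciprocals cause no difficulty, since $1/G$ and $1/S$ are exponentials of the hazards. As the estimated parameters converge, there is a constant $B>0$ such that

$$\mathrm{pr}(\|\hat R-R^m\|\le B)\to1.\tag{A2}$$

To bound $\kappa(\mathcal A)$, condition on the data and relabel them so that $Y_1\le\dots\le Y_n$. Summation by parts gives

$$\Big|\sum_i\varepsilon_iz_i^\alpha g(Y_i)\Big|\le\|g\|_vW_\alpha,\qquad W_\alpha=\max_j\Big|\sum_{i\le j}\varepsilon_iz_i^\alpha\Big|,$$

so $W\le\sup_\alpha W_\alpha$. The maximal inequality of Hoeffding (1963) states that, for constants $|a_i|\le a$ and $t>0$,

$$\mathrm{pr}\Big(\max_{j\le n}\Big|\sum_{i\le j}\varepsilon_ia_i\Big|\ge tn^{1/2}\Big)\le2e^{-t^2/(2a^2)}.$$

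Here $|z_i^\alpha|\le2^{-|\alpha|}$, where $|\alpha|$ is the total degree. Thus, for $t\ge1$,

$$\mathrm{pr}(W>tn^{1/2})\le2\sum_\alpha e^{-4^{|\alpha|}t^2/2}\le2e^{-t^2/2}\sum_\alpha e^{-|\alpha|}\le2^{q+1}e^{-t^2/2}.$$

The final bound is trivial for $0<t<1$. Integrating it gives $\kappa(\mathcal A)\le1+2^{q+1}\le e^{q+2}$.

Apply Lemma 3 to $\mathcal A$ with the $1$-Lipschitz function $\psi(o,t)=-|t|$ and $c=2B^{-1}\{(b+q+2)/n\}^{1/2}$. With probability greater than $1-e^{-b}$,

$$P_n|F|\le P|F|+4B\{(b+q+2)/n\}^{1/2}\quad\text{whenever }\|F\|\le B.$$

Taking $F=\hat R-R^m$ and using $b\ge\log2$ proves (A1), with

$$r_n=P|\hat R-R^m|+e_nI(\|\hat R-R^m\|>B).$$

The first summand is $O_p(n^{-\gamma})$ by Assumption 1. By (A2), the second is zero with probability tending to one, so $r_n=O_p(n^{-\gamma})$. ∎
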